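# Pan-Privacy, Robust Shuffling and Full Interaction Learn Only What Local Privacy Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who holds the raw data can privately learn any finite concept class from few records. If each client instead randomizes its record and reports once, only the classes learnable from statistical queries (SQ) remain within reach. Pan-privacy, robust shuffling or secure aggregation, and fully interactive local protocols lie between these extremes. Each has a very large advantage over sequential local privacy on some task, and their learning power has had no characterization.

We prove that all three learn exactly the SQ-learnable classes from polynomially many records. Our main tool converts any one-pass pan-private algorithm on $N$ records into a local protocol. For a family $\mathcal M$ of distributions it uses $O(N^2\log|\mathcal M|)$ clients, which is optimal up to a factor $\log^2N$. For distribution-free learning on $n$-bit records it uses $O(N^3n)$ clients. We also show that full interaction saves at most a factor $O(\log|\mathcal M|)$. Finally, a second pass over the data lets a pan-private algorithm learn every finite class. All results concern sample and query complexity.

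**Keywords:** Differential Privacy · Federated Learning · Statistical Queries

## 1 Introduction

*Differential privacy* (DP) can be enforced under different assumptions about the server. In the *central model* the server sees the records, and a finite class $\mathcal C$ can be learned from a number of records proportional to $\log|\mathcal C|$. In the *sequential local model* the server sees one randomized report per client. Kasiviswanathan et al. [2] proved that this model is polynomially equivalent to SQ learning [3], so it cannot learn parities.

Consider a health agency that wants more accuracy than local reports allow, but cannot keep a database of patients. It has three well-studied options. It can process records as they arrive and keep only a private memory, which is *pan-privacy* [4, 5]. It can collect reports through a *shuffler* or *secure aggregator* whose guarantee survives dropouts [6, 7]. It can also question each patient repeatedly, which is *full interaction* [8]. **Does any of these options make a new concept class learnable?**

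To our knowledge this question has been open, with evidence on both sides. Parities stay hard under the first two options [9]. On the other hand, each option has an exponential or even unbounded advantage over sequential local privacy on some task [10, 11]. These separations have been cited as obstacles to extending the SQ characterization [9, 12].

We show that the answer is no. Our conversion resembles an idea of Bhaskar et al. [1] on federated DP-SGD. They observe that intermediate models are already private and that later aggregation is post-processing. They therefore recommend releasing the model after every local epoch and recovering accuracy by enrolling more clients.

Our conversion applies to arbitrary algorithms. Each client releases the algorithm's state immediately after its own record is read. The server performs the remaining computation as post-processing. Consecutive states of one run would expose the record between them, so the client starts a new run on a *synthetic* prefix. The main step is to choose these prefixes so that the server learns enough from the reports.

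### Our Contributions.

- We convert any one-pass pan-private algorithm into a sequential local protocol with $O(N^2\log|\mathcal M|)$ clients, or $O(N^3n)$ for distribution-free learning (Theorem 2). The first bound is nearly tight in both parameters (Theorem 3).
- We simulate any fully interactive local protocol with $O(N\log|\mathcal M|)$ sequential clients. For arbitrary distributions and constant $\epsilon$, we need $O(N^2n)$ (Theorem 4).
- We show that two-pass pan-private algorithms learn every finite class (Theorem 5).
- We deduce that the three intermediate models have exactly the learning power of SQ, in both the realizable and the agnostic setting (Theorem 6).

## 2 Related Work

**Table 1: What is known about learning without a fully trusted server**

| Reference | Model | Covers every class | Result |
|---|---|---|---|
| [2] | Sequential local | ✓ | Equivalent to SQ |
| [5] | Pan-private, several intrusions | ✓ | Equivalent to sequential local |
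| [8] | Fully interactive local | ✓ | Simulation whose overhead grows with the sum of per-message privacy parameters |
| [9] | Pan-private, robust shuffle | ✗ | Lower bounds for agnostic parity, selection and related tasks |
| [13] | Robust shuffle | ✗ | Lower bound for realizable parity |
| **This paper** | Pan-private, robust aggregation, fully interactive | ✓ | Equivalent to SQ |

**Intermediate trust models.** The closest work is by Cheu and Ullman [9]. They prove lower bounds by a hybrid argument that treats later records as post-processing, and we use the same hybrids. Their bounds are roughly the square roots of the corresponding local bounds. Theorem 2 shows that this relation holds for every finite family, through an explicit protocol. Our reduction from aggregation to streaming follows [7, 9, 13]. The separations of [10, 11] use extremely long records, and our results show that super-polynomial separations must do so.

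**Techniques we borrow.** Fitting synthetic data by multiplicative weights comes from private query release [14, 15]. Feldman [16] used it to characterize SQ complexity through reference distributions. Chen and Rakhlin [17] use online estimation to analyze sequential local privacy. Theorem 4 follows this approach. It also uses an inequality of Jayram [18], applied to distributed estimation in [19], and the Soft-Bayes update [20]. The shifted table in Theorem 5 adapts an idea from catalytic computation [21]. Our conversion resembles the idea of [1] described above, but uses none of its theorems.

## 3 Preliminaries

Records lie in a finite set $\mathcal Z$ with $|\mathcal Z|\ge2$ and are drawn i.i.d. from an unknown distribution $D$. Each client holds one record. States, messages and outputs lie in countable sets, and computation is unrestricted. We write $x_{<i}=(x_1,\dots,x_{i-1})$ and use $\mathrm{TV}$ for total variation distance.

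### 3.1 Differential Privacy

**Definition 1.** A randomized map $R$ is $(\epsilon,\delta)$-DP if $\mathbb P[R(x)\in O]\le e^\epsilon\,\mathbb P[R(x')\in O]+\delta$ for all events $O$ and all inputs $x,x'$ that differ in one record. We write $\epsilon$-DP when $\delta=0$. A *randomizer* is a randomized map on a single record.

The following fact is standard.

**Lemma 1.** For every $(\epsilon,\delta)$-DP randomizer $R$ there is a $2\epsilon$-DP randomizer $R'$ with $\mathrm{TV}(R(z),R'(z))\le\delta$ for all $z$.

*Proof.* Fix $z^\circ$, and let $Q$ and $P$ be the laws of $R(z^\circ)$ and $R(z)$. Clip $P$ pointwise to $[e^{-\epsilon}Q,e^\epsilon Q]$. By privacy, this removes mass $a\le\delta$ and adds mass $b\le\delta$. Restore total mass one by adding or removing $|a-b|$ within the same bounds. This is possible because the bounds have total masses $e^{-\epsilon}\le1\le e^\epsilon$. The resulting law $R'(z)$ is within $\max(a,b)$ of $P$. Any two such laws have ratio at most $e^{2\epsilon}$. ∎

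### 3.2 Trust Models

**Local protocols.** In a *sequential* protocol each client speaks once, through a DP randomizer that the server chooses from the earlier reports. In a *fully interactive* protocol clients have independent private coins and may speak any number of times. The only requirement is that the whole public transcript be $(\epsilon,\delta)$-DP.

**Pan-privacy.** A streaming algorithm $\mathcal A$ starts from a random state, updates the state on each of $N$ records, and computes an output from the last state. Every step may use fresh coins. Let $S(x_1,\dots,x_i)$ be the random state after reading $x_1,\dots,x_i$. The algorithm is $(\epsilon,\delta)$-*pan-private* if, for every time, the pair consisting of the state at that time and the output is $(\epsilon,\delta)$-DP [5]. Algorithms make one pass unless we say otherwise.

**Robust aggregation.** The clients form $T$ disjoint cohorts of fixed sizes $N_t\ge8\ln(2T)$. In round $t$ the server uses the earlier rounds to choose a randomized encoder from $\mathcal Z$ to a commutative monoid. It receives the sum of the independent encodings of cohort $t$. We require that a sum of $m$ encodings be $(\epsilon,\delta)$-DP whenever $N_t/2\le m\le N_t$. Multisets under union give the robust multi-message shuffle model. Vectors under addition give secure aggregation with any client noise.

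### 3.3 Statistical Queries

An SQ algorithm adaptively submits functions $\phi:\mathcal Z\to[0,1]$. It receives $\mathbb E_D\phi$ up to an arbitrary error of at most $\tau$, called the tolerance.

**Theorem 1 (Kasiviswanathan et al. [2]).**

1. An $\epsilon$-DP sequential protocol with $k$ clients can be simulated within total variation $\beta$ by an SQ algorithm. It makes $O(ke^\epsilon)$ queries in expectation, with tolerance $\Theta(\beta e^{-2\epsilon}/k)$.
2. For $\epsilon\le1$, an SQ algorithm with $Q$ queries of tolerance $\tau$ can be simulated with failure probability $\beta$ by an $\epsilon$-DP sequential protocol with $O(Q\log(Q/\beta)/(\epsilon\tau)^2)$ clients. Each query is answered by averaging the reports of a fresh cohort.

## 4 Analysis of the Intermediate Trust Models

We first describe the conversion and check its privacy. We then study the effects of the number of clients, of interaction, and of the number of passes.

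### 4.1 Release after Every Record (RER)

We need only the following consequence of pan-privacy.

**Assumption 1 (Private states).** For every $i$ and every prefix $x_{<i}$, the randomizer $z\mapsto S(x_{<i},z)$ is $(\epsilon,\delta)$-DP.

A *task* consists of a family $\mathcal M$ of at least two distributions and a utility $u(o,D)\in[0,1]$ for each output $o$. We treat two kinds of task and attach a number $H$ to each.

- **Finite tasks.** The family $\mathcal M$ is finite and $u$ is arbitrary. Put $H=\ln|\mathcal M|$.
- **Prediction tasks.** The family $\mathcal M$ is arbitrary and $u(o,D)=\mathbb E_{z\sim D}\,v(o,z)$ for a known $v$ with values in $[0,1]$. Put $H=N\ln|\mathcal Z|$.

For $i\in[N]$, let $W_i^D(s)$ be the expected value of $u(\cdot,D)$ when $\mathcal A$ resumes from state $s$ after step $i$ and reads $N-i$ fresh records from $D$. The server does not know this function, but it can list candidates.

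**Observation 1.** There are a set $\Theta$ with $\ln|\Theta|=H$ and known functions $V_i^\theta$ with values in $[0,1]$ that have the following property. For every $D\in\mathcal M$, some distribution $\pi_D$ on $\Theta$ satisfies
$$\mathbb E_{\theta\sim\pi_D}V_i^\theta(s)=W_i^D(s)\qquad\text{for all } i\in[N]\text{ and all } s.$$

For a finite task, take $\Theta=\mathcal M$ and $V_i^\theta=W_i^\theta$, and let $\pi_D$ be the point mass at $D$. For a prediction task, take $\Theta=\mathcal Z^N$ and $\pi_D=D^N$. Define $V_i^\theta(s)=\mathbb E\,v(o,\theta_1)$, where $o$ is the output obtained by resuming from $s$ on $\theta_{i+1},\dots,\theta_N$. The record $\theta_1$ is never read, so it serves as an independent test point.

> **Algorithm 1: RER**
>
> **Input:** the algorithm $\mathcal A$, the functions $V_i^\theta$, and the number of clients $k$.
>
> **Initialize:** $w_1$ uniform on $\Theta$, and $\eta=\sqrt{2H/k}$.
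>
> **For** $j=1,\dots,k$:
>
> 1. The server sets $\bar V_i=\sum_\theta w_j(\theta)V_i^\theta$. For $i=1,\dots,N$ in order, it picks a synthetic record
> $$x_i^j\in\arg\max_{z\in\mathcal Z}\ \mathbb E\,\bar V_i\big(S(x^j_{<i},z)\big).$$
> 2. The server draws $I$ uniformly from $[N]$ and sends $I$ and $x^j_{<I}$ to client $j$.
> 3. Let $R(z)=S(x^j_{<I},z)$, and let $R'$ be given by Lemma 1. The client applies $R'$ to its record and reports the result $s$.
> 4. The server sets $g_j(\theta)=V_I^\theta(s)-\mathbb E\,V_I^\theta\big(S(x^j_{\le I})\big)$ and $w_{j+1}(\theta)\propto w_j(\theta)e^{\eta g_j(\theta)}$.
>
> **Return** $\mathcal A(x^J)$ for a uniformly random $J\in[k]$.

**Threat model.** The server sees every report and may choose the prefixes maliciously. It does not see the clients' records or coins.

### 4.2 Privacy Analysis

**Claim 1.** Under Assumption 1, RER is a $2\epsilon$-DP sequential local protocol. If $\delta=0$, it is $\epsilon$-DP.

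*Proof.* Each client speaks once. For every prefix, $R$ is $(\epsilon,\delta)$-DP, so $R'$ is $2\epsilon$-DP. If $\delta=0$, then $R'=R$. ∎

### 4.3 Effect of the number of clients

One report reflects only one of the $N$ steps of $\mathcal A$. The next theorem says how many clients make up for this.

**Theorem 2.** Let $\mathcal A$ satisfy Assumption 1, and consider a finite task or a prediction task. For every $D\in\mathcal M$, the output $\hat o$ of RER satisfies
$$\mathbb E\,u(\hat o,D)\ \ge\ \mathbb E_{z\sim D^N}\,u(\mathcal A(z),D)-N\sqrt{2H/k}-2N\delta .$$
In particular, $k=\lceil2N^2H/\gamma^2\rceil$ clients lose at most $\gamma+2N\delta$ in utility.

*Proof.* The gains $g_j(\theta)$ lie in $[-1,1]$. Hoeffding's lemma therefore gives
$$\ln\sum_\theta w_j(\theta)e^{\eta g_j(\theta)}\le\eta\langle w_j,g_j\rangle+\eta^2/2.$$
Summed over $j$, the left side equals $\ln\big(|\Theta|^{-1}\sum_\theta e^{\eta\sum_jg_j(\theta)}\big)$. This is at least $\eta\max_\theta\sum_jg_j(\theta)-H$. We obtain the usual regret bound
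$$\sum_{j=1}^k\langle\pi_D,g_j\rangle\le\sum_{j=1}^k\langle w_j,g_j\rangle+\sqrt{2kH}. \tag{1}$$

Condition on everything before round $j$. This fixes $w_j$ and $x=x^j$. Replacing $R'$ by $R$ changes the expectation of a $[0,1]$-valued function by at most $\delta$. Hence
$$\mathbb E\langle w_j,g_j\rangle\le\delta+\frac1N\sum_{i=1}^N\Big(\mathbb E_{z\sim D}\mathbb E\,\bar V_i(S(x_{<i},z))-\mathbb E\,\bar V_i(S(x_{<i},x_i))\Big)\le\delta. \tag{2}$$
The last step holds because the choice of $x_i$ makes each summand nonpositive.

Next let $h_i$ be the expected utility of $\mathcal A$ on $x_1,\dots,x_i$ followed by $N-i$ fresh records from $D$. By the definition of $W_i^D$,
$$\mathbb E_{z\sim D}\mathbb E\,W_i^D(S(x_{<i},z))=h_{i-1},\qquad \mathbb E\,W_i^D(S(x_{\le i}))=h_i .$$
Observation 1 now gives
$$\mathbb E\langle\pi_D,g_j\rangle\ge\frac1N\sum_{i=1}^N(h_{i-1}-h_i)-\delta=\frac{h_0-h_N}{N}-\delta. \tag{3}$$
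Here $h_0$ is the expected utility of $\mathcal A$ on real data, and $h_N$ is that of $\mathcal A(x^j)$. Take expectations in (1), substitute (2) and (3), and multiply by $N/k$. ∎

For finite tasks, the square and the logarithm are needed simultaneously. The example below uses bounded noise, as in [10].

**Theorem 3.** Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $m\ge16$. Put $L=\lceil(2/\epsilon)\ln(2/\delta)\rceil$ and let $N\ge16L$. There is a task with $|\mathcal M|=m$ such that:

- an $(\epsilon,\delta)$-pan-private algorithm succeeds with probability at least $8/9$ from $N$ records;
- every $2\epsilon$-DP sequential protocol that succeeds with probability at least $1/2$ needs $\Omega\big(N^2\ln m/\ln^2(2/\delta)\big)$ clients.

*Proof.* Let $p=16L/N$. For $a\in[m]$, let $D_a$ put mass $p$ on $a$ and mass $1-p$ on $0$. The task is to output $a$.

*The algorithm.* Keep one counter for each element of $[m]$. Add independent noise to every counter at the start and again at the end, and output the index of the largest counter. The noise takes integer values $w\in[-L,L]$ with probability proportional to $e^{-\epsilon|w|/2}$.

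An endpoint of this range has probability at most $e^{-\epsilon L/2}\le\delta/2$. So the noise hides a unit change in one counter with parameters $(\epsilon/2,\delta/2)$. Changing a record affects at most two counters. The initial noise protects records read before the intrusion, and the final noise protects those read after it.

The output is correct if $a$ occurs more than $4L$ times. Its count has mean $16L$ and variance at most $16L$. By Chebyshev's inequality, the failure probability is at most $1/9$.

*The lower bound.* Let $a$ be uniform. For any $2\epsilon$-DP randomizer, the $\chi^2$-divergence of the report under $D_a$ from the report on record $0$ is at most $p^2(e^{2\epsilon}-1)^2\le49p^2\epsilon^2$. By the chain rule, the transcript carries at most $49kp^2\epsilon^2$ nats about $a$. Fano's inequality requires at least $\frac12\ln m-\ln2\ge\frac14\ln m$. The claim follows from $p\epsilon\le48\ln(2/\delta)/N$. ∎

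Taking $\delta=N^{-2}$ shows that Theorem 2 is tight for finite tasks up to a factor $O(\ln^2N)$.

### 4.4 Effect of interaction

A fully interactive protocol may return to a client, so its later steps are not post-processing. A client can still run the protocol alone against synthetic partners and release the transcript. This lets us reproduce the entire output distribution. The same argument also covers streaming algorithms on arbitrary tasks.

**Theorem 4.** Let $P_D$ be the output law of an algorithm on $N$ records from $D$, and let $\gamma\in(0,1]$. In each case below there is a $2\epsilon$-DP sequential protocol with $k$ clients whose output law is within the stated total variation distance of $P_D$.

| | Algorithm | Distributions | $k$ | Distance |
|---|---|---|---|---|
| (a) | Fully interactive, $(\epsilon,\delta)$-DP | $D\in\mathcal M$, finite | $\lceil4N\ln\lvert\mathcal M\rvert/\gamma^2\rceil$ | $\gamma+6\sqrt{N\delta}$ |
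| (b) | Fully interactive, $(\epsilon,\delta)$-DP | All $D$ | $\lceil64e^{4\epsilon}N^2\ln\lvert\mathcal Z\rvert/\gamma^4\rceil$ | $\gamma+6\sqrt{N\delta}$ |
| (c) | Streaming, Assumption 1 | All $D$ | $\lceil4e^{4\epsilon}N^4\ln\lvert\mathcal Z\rvert/\gamma^4\rceil$ | $\gamma+2N\delta$ |

The full proof is in Appendix A. In outline, the server maintains a guess $G$ for $D$. If $P_G$ is far from $P_D$, then placing one real record among synthetic ones noticeably changes the law of the report. Online estimation bounds how often this can happen. No bound depends on the number of rounds of the original protocol.

### 4.5 Effect of the number of passes

For a distribution on labeled examples, let $\mathrm{err}_D(h)$ be the error of $h$, and let $\mathrm{opt}_D=\min_{c\in\mathcal C}\mathrm{err}_D(c)$. We now allow the algorithm to read the stream twice in the same order. The intruder still sees the state at one time, together with the output.

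**Theorem 5.** Let $\mathcal C$ be a finite class and let $\epsilon,\alpha\in(0,1)$. There is a two-pass $(\epsilon,0)$-pan-private algorithm using $\mathrm{poly}(\log|\mathcal C|,1/\alpha,1/\epsilon)$ records that, for every $D$, outputs $c$ with $\mathrm{err}_D(c)\le\mathrm{opt}_D+\alpha$ with probability at least $1-\alpha$.

*Proof.* Split the stream into batches of $m$ records. Identify $\mathcal Z$ with a cyclic group, so that a batch is an element $X$ of $\Gamma=\mathcal Z^m$. Put $q=1/(1+e^{\epsilon/2})$.

*One bit per batch.* For each batch keep a table $t:\Gamma\to\{0,1\}$ of independent bits. Every entry is uniform except $t(0)$, which equals $1$ with probability $q$.

1. In the first pass, each record translates the table along its own coordinate. The table becomes $x\mapsto t(x-X)$.
2. When the second pass reaches the batch, choose $f:\Gamma\to\{0,1\}$ using the results of earlier batches. Add $f$ to the table modulo two.
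3. In the second pass, each record undoes its translation. The table becomes $x\mapsto t(x)\oplus f(x+X)$.
4. Take the entry at $0$ and flip it with probability $q$. Store the result $r$ and erase the table.

*Privacy.* Consider the joint law of all tables at one time and all results. By the chain rule over batches it is a product with one factor per batch, and a given record appears in only one factor.

Given $X$ and $f$, the current table is a bijective image of the initial table. Any two initial tables have probabilities within a factor $e^{\epsilon/2}$. Given the current table, each value of $r$ has probability in $[q,1-q]$, which contributes another factor $e^{\epsilon/2}$. Once the table is erased, only the second factor remains. The joint law is therefore $\epsilon$-DP.

*Learning.* We have $\mathbb E(-1)^r=\tanh^2(\epsilon/4)\,(1-2\,\mathbb Ef(X))$. So $O(\epsilon^{-4}\tau^{-2}\log(2/\beta))$ batches estimate $\mathbb Ef(X)$ within $\tau$, except with probability $\beta$. The same holds for $f$ with values in $\{0,1/m,\dots,1\}$, by comparing $f$ with an independent public threshold for each batch.

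Let $\ell=\lceil\log_2|\mathcal C|\rceil$, $\tau=\alpha/(4\ell)$ and $\beta=\alpha/(2\ell)$. Choose $m=O(\ell/\tau^2)$ so that the expected largest gap between empirical and true error over $\mathcal C$ is at most $\tau$. For a subclass, let $f(X)$ be its least empirical error on $X$. This estimates its least true error within $2\tau$.

Repeatedly split the remaining class in half and keep the half with the smaller estimate. Each of the at most $\ell$ steps raises the least error by at most $4\tau$. A union bound over the $2\ell$ estimates completes the proof. ∎

## 5 Characterization of Learnability

Let $\mathcal C_n$ be a class of Boolean functions on $\{0,1\}^n$, and fix $\epsilon>0$. We call the class *learnable* in a model if for every $\alpha\in(0,1)$ some algorithm in that model satisfies three conditions:

- it uses $N=\mathrm{poly}(n,1/\alpha)$ records;
- it has privacy parameters $\epsilon$ and $\delta\le\alpha/N$;
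- it reaches error at most $\mathrm{opt}_D+\alpha$ with probability at least $1-\alpha$.

For SQ, the first two conditions are replaced by polynomial bounds on the number of queries and the inverse tolerance. The *agnostic* setting allows every $D$. The *realizable* setting allows every $D$ with $\mathrm{opt}_D=0$.

**Theorem 6.** In each of the two settings, the same classes are learnable in the following five models: SQ, sequential local, fully interactive local, pan-private, and robust aggregation.

*Proof.* The protocol in Theorem 1(2) belongs to all four private models. A streaming algorithm can store its transcript, and an aggregator can sum its individually private reports, with cohorts enlarged if necessary. Sequential protocols are a special case of fully interactive ones. It remains to simulate the last three models by SQ.

*Pan-private and fully interactive learners.* Learning is a prediction task with $v(h,(x,y))=\mathbf 1[h(x)=y]$ and $\ln|\mathcal Z|=O(n)$. Apply Theorem 2 or Theorem 4(b) with $\gamma=\alpha$. This gives a $2\epsilon$-DP sequential protocol with polynomially many clients and expected error at most $\mathrm{opt}_D+O(\sqrt\alpha)$.

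*Robust aggregation.* We build a streaming algorithm from a known distribution $U$. Draw independent $K_t\sim\mathrm{Bin}(N_t,1/4)$, conditioned on $K_t\le N_t/2$ for all $t$. By Hoeffding's inequality, this event has probability at least $1-\sum_te^{-N_t/8}\ge1/2$.

In round $t$, start a running sum with the encodings of $\lceil N_t/2\rceil$ records from $U$. Then read $\lfloor N_t/2\rfloor$ stream records. Add the encodings of the first $K_t$ of them, and replace each of the others by a fresh record from $U$.

The state consists of the numbers $K_t$, the earlier sums and the running sum. Only the running sum depends on the newest record, and it contains at least $N_t/2$ encodings. Thus Assumption 1 holds.

By commutativity, the output has the law of the original protocol on $D'=\frac14D+\frac34U$, conditioned on an event of probability at least $1/2$. So its excess error on $D'$ is at most $\alpha$, except with probability $2\alpha$. Fix a point $x^\circ$ and choose $U$ as follows.

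- In the agnostic setting, $U$ is $x^\circ$ with a uniform label. Excess error on $D$ is then four times excess error on $D'$.
- In the realizable setting, try both point masses $(x^\circ,0)$ and $(x^\circ,1)$. For one of them $D'$ is realizable, and $\mathrm{err}_D\le4\,\mathrm{err}_{D'}$.

For the right choice of $U$, Theorem 2 gives a sequential protocol with expected error at most $\mathrm{opt}_D+O(\alpha)$.

*Passing to SQ.* Apply Theorem 1(1) with $\beta=\alpha$, and stop after $1/\alpha$ times its bound on the expected number of queries. The expected error is at most $\mathrm{opt}_D+a$, where $a=\Theta(\sqrt\alpha)$ and we may assume $a<1/2$. By Markov's inequality, one run has error at most $\mathrm{opt}_D+2a$ with probability at least $a/3$. Make $O(a^{-1}\log(1/a))$ runs for each choice of $U$. Estimate each error by one query of tolerance $a$ and keep the best hypothesis. Rescaling $\alpha$ polynomially finishes the proof. ∎

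## 6 Observations

- **SQ lower bounds transfer.** Every super-polynomial SQ lower bound for distribution-free learning now holds in all three intermediate models, however it was proved.
- **Large separations need long records.** Take constant $\epsilon$ and $\delta\ll1/N$. By Theorem 4, pan-privacy and full interaction save only a factor polynomial in $N$ and the record length, on any task with i.i.d. data.
- **One pass is the exact boundary.** Parities are not SQ-learnable [3]. By Theorems 5 and 6, a pan-private learner can learn them in two passes but not in one.
- **The conditions on aggregation matter.** Shuffling can implement general computations if robustness is dropped [22], or if an honest majority of clients returns for a second round [23].
- **What we do not settle.** Our constructions may use exponential time and memory. We do not know whether the cubic dependence on $N$ for prediction tasks can be made quadratic. Our reduction from aggregation dilutes the data, so it does not cover realizable learning under one fixed marginal. Theorems 2 and 4 have no such restriction.

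## 7 Conclusion

A one-pass algorithm with private states can be replaced by a protocol that releases after every record, at a polynomial cost in clients. For finite families the cost is quadratic, and this is nearly optimal. Together with our simulation of full interaction, this identifies the learning power of three intermediate trust models with that of statistical queries. Whether the equivalence also holds for polynomial-time learners remains open.

## Appendix A: Proof of Theorem 4

Let $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the standard inequalities
$$\mathrm{TV}\le d,\qquad d^2\le2\,\mathrm{TV},\qquad d^2\le\mathrm{KL}\le\chi^2.$$
For a randomizer $R$, write $RD$ for the law of $R(z)$ when $z\sim D$.

For each guess $G$ we define an $(\epsilon,\delta)$-DP randomizer $R_G$. We let $R'_G$ be given by Lemma 1, and put $\Delta(G)=d(R'_GD,R'_GG)$.

**Step 1: fully interactive protocols.** The randomizer $R_G$ draws a uniform $i\in[N]$. It runs the protocol with its input in position $i$ and independent records from $G$ elsewhere. It reports $i$ and the transcript. This is a mixture of $(\epsilon,\delta)$-DP maps, so it is $(\epsilon,\delta)$-DP.

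For $I\subseteq[N]$, let $Q_I$ be the transcript law when clients in $I$ draw from $D$ and the others draw from $G$. Given the records, a transcript $y$ has probability of the form $f_0(y)\prod_if_i(y,z_i)$. For disjoint $I$ and $J$ we therefore have $Q_IQ_J=Q_{I\cup J}Q_\emptyset$ pointwise, and hence
$$d(Q_I,Q_J)=d(Q_{I\cup J},Q_\emptyset).$$

We now give Jayram's argument. Any $r$ vectors in a Hilbert space satisfy $\sum_{a<b}\|v_a-v_b\|^2\le r\sum_a\|v_a\|^2$. Take a partition $I_1,\dots,I_r$ of $[N]$ with $r$ even, and put $v_a=\sqrt{Q_{I_a}}-\sqrt{Q_\emptyset}$. Then
$$\sum_{a<b}d^2(Q_{I_a\cup I_b},Q_\emptyset)\le r\sum_ad^2(Q_{I_a},Q_\emptyset).$$
A random perfect matching contains each pair with probability $1/(r-1)$. So the blocks can be merged in pairs while increasing $\sum_ad^2(Q_{I_a},Q_\emptyset)$ by a factor of at most $r/(r-1)$.

Start from singletons, padded with empty blocks to a power of two, and merge until one block remains. Since $\prod_{l\ge1}(1-2^{-l})^{-1}<4$,
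$$d^2(Q_{[N]},Q_\emptyset)\le4\sum_id^2(Q_{\{i\}},Q_\emptyset)=4N\,d^2(R_GD,R_GG).$$
Replacing $R_G$ by $R'_G$ moves each of the last two laws by at most $\sqrt{2\delta}$ in the metric $d$. The output is computed from the transcript, so
$$\mathrm{TV}(P_D,P_G)\le2\sqrt N\,\Delta(G)+6\sqrt{N\delta}. \tag{4}$$

**Step 2: streaming algorithms.** Here $R_G(z)$ draws a uniform $i$ and a prefix $x_{<i}\sim G^{i-1}$, and reports $(i,S(x_{<i},z))$. It is $(\epsilon,\delta)$-DP by Assumption 1.

Consider the runs whose first $i$ records come from $G$ and whose other records come from $D$. Runs $i-1$ and $i$ apply the same post-processing to their states after step $i$. Summing over $i$ gives
$$\mathrm{TV}(P_D,P_G)\le N\,\mathrm{TV}(R_GD,R_GG)\le N\Delta(G)+2N\delta. \tag{5}$$

**Step 3: the protocol.** In round $j$ the server holds a guess $G_j$. Client $j$ applies $R'_j=R'_{G_j}$ to its record and reports $s_j$. At the end, the server picks a uniform $J\in[k]$ and outputs a sample from $P_{G_J}$. By convexity, the output law is within $\mathbb E\,\mathrm{TV}(P_D,P_{G_J})$ of $P_D$. It remains to choose the guesses.

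**Step 4: finite families.** Let $w_j$ be the posterior on $\mathcal M$ before round $j$ under the uniform prior, and let $G_j$ be its mean. By linearity,
$$\frac{w_{j+1}(D)}{w_j(D)}=\frac{(R'_jD)(s_j)}{(R'_jG_j)(s_j)}.$$
Take logarithms and expectations under $D$, and sum over $j$. Since $w_{k+1}(D)\le1$, this gives $\sum_j\mathbb E\,\mathrm{KL}(R'_jD\,\|\,R'_jG_j)\le\ln|\mathcal M|$. Hence $\mathbb E\,\Delta(G_J)^2\le\ln|\mathcal M|/k$. Together with (4) and Jensen's inequality, this proves (a).

**Step 5: all distributions.** Put $B=e^{2\epsilon}$ and $\eta=B^{-1}\sqrt{\ln|\mathcal Z|/k}$. In cases (b) and (c) we have $k\ge4\ln|\mathcal Z|$, so $\eta B\le1/2$. Let $G_1$ be uniform, and set
$$\rho_j(z)=\frac{\mathbb P[R'_j(z)=s_j]}{(R'_jG_j)(s_j)},\qquad G_{j+1}(z)=G_j(z)\big(1+\eta(\rho_j(z)-1)\big).$$
We have $\mathbb E_{G_j}\rho_j=1$, and privacy gives $|\rho_j-1|\le B$. So $G_{j+1}$ is a distribution.

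Use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and average over $s_j\sim R'_jD$. Conditionally on the past,
$$\mathbb E\big[\mathrm{KL}(D\|G_j)-\mathrm{KL}(D\|G_{j+1})\big]\ge\eta\,\chi^2(R'_jD\,\|\,R'_jG_j)-\eta^2B^2 .$$
Sum over $j$ and use $\mathrm{KL}(D\|G_1)\le\ln|\mathcal Z|$. We obtain
$$\mathbb E\,\Delta(G_J)^2\le\frac{\ln|\mathcal Z|}{\eta k}+\eta B^2=2B\sqrt{\frac{\ln|\mathcal Z|}{k}} .$$
The right side is at most $\gamma^2/(4N)$ in case (b) and at most $\gamma^2/N^2$ in case (c). Inequalities (4) and (5), with Jensen's inequality, give the two claims. ∎
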